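\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}

\title{\bfseries A short convergence analysis of an augmented Lagrangian method with active-set Newton steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Cristofari, Di Pillo, Liuzzi and Lucidi combined a safeguarded augmented Lagrangian method with active-set Newton steps, and stated two theorems about it. We give a short, self-contained proof of the first, on global convergence, at full strength. The second, on the quadratic rate, is false as stated: the method can converge linearly on a convex quadratic program satisfying all its hypotheses. We show by a short direct argument that its conclusion holds, without strict complementarity, if one missing term is added to the Newton system and the second derivatives are locally Lipschitz. For the unmodified system, we obtain the quadratic rate under strict complementarity and a sharp condition on the subproblem tolerances.

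\bigskip
\noindent\textbf{Keywords.} Augmented Lagrangian methods. Active-set methods. Global convergence. Quadratic convergence.

\bigskip
\noindent\textbf{MSC subject classifications.} 90C30. 65K05.

\section{Introduction}

This paper concerns the nonlinear program
\begin{equation}\label{prob}
\min\ f(x)\quad\text{subject to}\quad h(x)=0,\quad \ell\le x\le u,
\end{equation}
with $f\colon\R^n\to\R$ and $h\colon\R^n\to\R^p$ of class $C^2$, and finite bounds $\ell_i<u_i$.

Safeguarded augmented Lagrangian methods, such as ALGENCAN~\cite{abms}, have global convergence guarantees under weak constraint qualifications. Newton methods based on an estimate of the active set~\cite{dlp,fl} are fast near a solution. It is natural to combine the two, as was done in~\cite{bm}. The Primal-Dual Augmented Lagrangian Method (P-D ALM) of Cristofari, Di Pillo, Liuzzi and Lucidi~\cite{cdll} tries a Newton step at every iteration. It takes the step if its length is below a shrinking threshold, a device that goes back to~\cite{gll}, and solves an augmented Lagrangian subproblem otherwise. We treat both theorems of~\cite{cdll}, using the numbering of its arXiv version.

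Theorem~1 of~\cite{cdll} says that a limit point is a KKT point if it is reached through Newton steps, or if it satisfies the constant positive linear dependence condition (CPLD). Its proof passes through a lemma that sorts the variables into four classes and constructs bound multipliers and two tolerance sequences, in order to invoke the proof of~\cite[Theorem~4.2]{abms}. The shortest route we know for methods without Newton steps also has two stages. One first verifies the approximate KKT conditions of~\cite{ahm}, as in~\cite[Theorem~3.8]{bdm}. One then discards the inactive constraints and applies Carath\'eodory's theorem, as in~\cite[Theorem~6]{ks}.

Our proof takes three paragraphs. Newton steps are handled by one sign observation. For subproblems, one identity, obtained by rearranging the stopping test, leads straight to Carath\'eodory's theorem, with no classification of variables and no approximate complementarity. The final Carath\'eodory argument is the classical one~\cite{abms,ks,qw}, and we include it in full.

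Theorem~2 of~\cite{cdll} asserts a quadratic rate under linear independence of the active gradients and the strong second-order sufficient condition. We do not prove it as stated, because it is false. The Newton system of~\cite{cdll} ignores the effect on the free variables of moving the other variables to their bounds. Moreover, $C^2$ smoothness is not enough. We prove a corrected theorem from a single error identity. The identification and nonsingularity properties that it needs are due to Facchinei and Lucidi~\cite{fl}; they are quoted in~\cite{cdll} and proved directly here.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:dir} defines the Newton step. Section~\ref{sec:alg} contains the algorithm and its global convergence, and Section~\ref{sec:rate} the rate. The counterexamples are in Section~\ref{sec:ex}, and Section~\ref{sec:concl} sums up.

\section{Notation and Preliminary Results}\label{sec:prelim}

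We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $v_S$ for a subvector, and $M_{ST}$ for a submatrix. The projection onto a box $Y$ is $\cP_Y$. It acts coordinatewise and is nonexpansive. Let $X:=[\ell,u]$. For $z=(x,\mu)\in\R^{n+p}$, put $L(z):=f(x)+\mu^Th(x)$ and
\[
F(z):=\nabla L(z)=\begin{pmatrix}\nabla_xL(z)\\ h(x)\end{pmatrix},\qquad
H(z):=\nabla^2L(z)=\begin{pmatrix}\nabla^2_{xx}L(z)&\nabla h(x)\\ \nabla h(x)^T&0\end{pmatrix}.
\]
Then $z$ is a \emph{KKT pair}, and $x$ a \emph{KKT point}, if $x$ is feasible and, for $i=1,\dots,n$,
\begin{equation}\label{kkt}
F_i(z)>0\ \Rightarrow\ x_i=\ell_i,\qquad F_i(z)<0\ \Rightarrow\ x_i=u_i.
\end{equation}

We also write the constraints as $c_j(x)\le0$, where $c_j$ runs through the functions $h_t$, $-h_t$, $\ell_i-x_i$ and $x_i-u_i$, and we set $\cA(x):=\{j\colon c_j(x)=0\}$. A feasible $x$ is thus a KKT point exactly when $-\nabla f(x)$ is a nonnegative combination of the vectors $\nabla c_j(x)$, $j\in\cA(x)$.

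Beyond calculus and linear algebra, we use only Carath\'eodory's theorem for cones: \emph{a nonnegative combination of finitely many vectors is a nonnegative combination of a linearly independent subfamily of them} (possibly the empty one).

\section{Direction Computation}\label{sec:dir}

The iterates $z_k=(x_k,\bar\mu_k)$ lie in a compact box $Z:=X\times[\bar\mu_{\min},\bar\mu_{\max}]^p$. We abbreviate $F^k:=F(z_k)$ and $H^k:=H(z_k)$.

\subsection{Active-Set Estimate}

Fix $\nu>0$ and let
\[
\omega_i(x):=\frac{(u_i-x_i)^2}{(\ell_i-x_i)^2+(u_i-x_i)^2}.
\]
In this notation, the estimates of~\cite{cdll} for the active lower and upper bounds are
\begin{align}
\cL_k&:=\{i\le n\colon F^k_i>0,\ \ (x_k)_i-\ell_i\le\nu\,\omega_i(x_k)F^k_i\},\label{Lk}\\
\cU_k&:=\{i\le n\colon F^k_i<0,\ \ u_i-(x_k)_i\le\nu\,(1-\omega_i(x_k))\,|F^k_i|\}.
\end{align}
Put $\cB_k:=\cL_k\cup\cU_k$ and $\cI_k:=\{1,\dots,n+p\}\setminus\cB_k$. Thus $\cI_k$ indexes the free variables and all the multipliers.

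\subsection{Step Computation}

The step $s_k\in\R^{n+p}$ sends the variables in $\cB_k$ to their bounds:
\begin{equation}\label{sB}
(z_k+s_k)_i=\ell_i\quad(i\in\cL_k),\qquad (z_k+s_k)_i=u_i\quad(i\in\cU_k).
\end{equation}
Its other entries solve the \emph{original system} \cite[Eq.~(13)]{cdll},
\begin{equation}\label{orig}
H^k_{\cI_k\cI_k}(s_k)_{\cI_k}=-F^k_{\cI_k}.
\end{equation}
Alongside it, we consider the \emph{corrected system}
\begin{equation}\label{corr}
H^k_{\cI_k\cI_k}(s_k)_{\cI_k}=-F^k_{\cI_k}-H^k_{\cI_k\cB_k}(s_k)_{\cB_k}.
\end{equation}
This gives the usual Newton step when the estimated bounds are treated as equalities, as in~\cite{fl}. Either system implies
\begin{equation}\label{small}
\|F^k_{\cI_k}\|\le\|H^k\|\,\|s_k\|.
\end{equation}

\section{The Algorithm}\label{sec:alg}

When no Newton step is taken, the method approximately minimizes the augmented Lagrangian $L(x,\bar\mu_k)+\|h(x)\|^2/\epsilon_k$ over $X$. The gradient of this function at $x_{k+1}$ is
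\begin{equation}\label{mult}
g_{k+1}:=\nabla_xL(x_{k+1},\mu_{k+1}),\qquad\text{where}\quad \mu_{k+1}:=\bar\mu_k+\frac2{\epsilon_k}h(x_{k+1}),
\end{equation}
and the stopping test is
\begin{equation}\label{test}
\|x_{k+1}-y_{k+1}\|_\infty\le\tau_k,\qquad\text{where}\quad y_{k+1}:=\cP_X(x_{k+1}-g_{k+1}).
\end{equation}

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{P-D ALM.} Choose $\beta,\eta,\theta\in(0,1)$, $\Delta_0,\epsilon_0>0$, $\tau_k\searrow0$ and $z_0\in Z$. For $k=0,1,\dots$, compute $s_k$ if the linear system has a solution, and continue as follows.

\smallskip
\emph{Newton iteration.} If $s_k$ exists and $\|s_k\|\le\Delta_k$, set
\[
z_{k+1}=\cP_Z(z_k+s_k),\qquad \Delta_{k+1}=\beta\Delta_k,\qquad \epsilon_{k+1}=\epsilon_k.
\]
\emph{Subproblem iteration.} Otherwise, find $x_{k+1}\in X$ satisfying~\eqref{test}, and set
\[
z_{k+1}=\cP_Z(x_{k+1},\mu_{k+1}),\qquad \Delta_{k+1}=\Delta_k.
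\]
Take $\epsilon_{k+1}=\epsilon_k$ if $\|h(x_{k+1})\|_\infty\le\eta\|h(x_k)\|_\infty$, and $\epsilon_{k+1}=\theta\epsilon_k$ if not.
\end{minipage}}
\end{center}

With system~\eqref{orig}, this is the scheme of~\cite[Section~4]{cdll}. That scheme leaves the threshold untouched in a subproblem iteration, which we have made explicit.

\begin{definition}[\cite{qw}]
A feasible point $x^*$ satisfies CPLD if the following holds for every $J\subseteq\cA(x^*)$. If $\sum_{j\in J}\lambda_j\nabla c_j(x^*)=0$ for some nonzero $\lambda\ge0$, then the vectors $\nabla c_j(x)$, $j\in J$, are linearly dependent for all $x$ near $x^*$.
\end{definition}

Splitting the equalities does not alter the usual condition, since a family containing both $\nabla h_t$ and $-\nabla h_t$ is always dependent. The definition displayed in~\cite{cdll} is abbreviated; the one above is the condition of~\cite{abms,qw} that its proof uses. In particular, feasibility is assumed in~\cite[Lemma~1]{cdll}, and the example $h\equiv1$ shows that it must be.

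\begin{theorem}[{\cite[Theorem~1]{cdll}}]\label{thm:global}
Let P-D ALM be run with either system, and let $x_{k+1}\to x^*$ along an infinite index set $K$.
\begin{itemize}
\item[(i)] If $K$ contains infinitely many Newton iterations, then $x^*$ is a KKT point.
\item[(ii)] Otherwise, $x^*$ is a KKT point provided that it satisfies CPLD.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Keep only the Newton iterations in $K$, and take limits along $K$. Each of them multiplies the threshold by $\beta$, so $\|z_{k+1}-z_k\|\le\|s_k\|\le\Delta_k\to0$. As $Z$ is compact, we may assume that $z_k\to z^*=(x^*,\mu^*)$. By~\eqref{small}, $\|F^k_{\cI_k}\|\to0$. Hence every index $i$ with $F_i(z^*)\ne0$ lies in $\cB_k$ for large $k$. In particular $i\le n$, so $h(x^*)=0$. If $F_i(z^*)>0$, the sign places $i$ in $\cL_k$, so $x_i^*=\lim(x_{k+1})_i=\ell_i$. Likewise, $F_i(z^*)<0$ gives $x_i^*=u_i$. This is~\eqref{kkt}.

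(ii) Now~\eqref{test} holds for all large $k\in K$, so $y_{k+1}\to x^*$. Let $w_k:=x_{k+1}-g_{k+1}-y_{k+1}$ be the part cut off by the projection. Its $i$th entry is negative only if $(y_{k+1})_i=\ell_i$, and positive only if $(y_{k+1})_i=u_i$. For large $k$, any bound attained by $y_{k+1}$ is active at $x^*$. Therefore
\[
v_k:=x_{k+1}-y_{k+1}-\nabla f(x_{k+1})=\nabla h(x_{k+1})\mu_{k+1}+w_k
\]
is a nonnegative combination of the $\nabla c_j(x_{k+1})$, $j\in\cA(x^*)$, and $v_k\to-\nabla f(x^*)$.

By Carath\'eodory's theorem, $v_k=\sum_{j\in J}\lambda^k_j\nabla c_j(x_{k+1})$ with $\lambda^k\ge0$ and linearly independent gradients. After passing to a subsequence, $J\subseteq\cA(x^*)$ does not depend on $k$. If $\|\lambda^k\|\to\infty$, a limit point $\lambda$ of $\lambda^k/\|\lambda^k\|$ satisfies $\sum_{j\in J}\lambda_j\nabla c_j(x^*)=0$, and CPLD contradicts the independence at $x_{k+1}$. So $\{\lambda^k\}$ has a limit point $\lambda\ge0$, and $-\nabla f(x^*)=\sum_{j\in J}\lambda_j\nabla c_j(x^*)$.
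\end{proof}

\section{Convergence Rate Analysis}\label{sec:rate}

Let $z^*=(x^*,\mu^*)$ be a KKT pair, and let $\cB^*:=\{i\le n\colon x^*_i\in\{\ell_i,u_i\}\}$. The two regularity conditions of~\cite{cdll} can be written as follows.
\begin{itemize}
\item \emph{Linear independence constraint qualification} (LICQ): if $\nabla h(x^*)\lambda$ vanishes outside $\cB^*$, then $\lambda=0$.
\item \emph{Strong second-order sufficient condition} (SSOSC): $\xi^T\nabla^2_{xx}L(z^*)\xi>0$ for every nonzero $\xi\in\R^n$ such that $\nabla h(x^*)^T\xi=0$ and $\xi_i=0$ whenever $F_i(z^*)\neq0$.
\end{itemize}

\begin{assumption}\label{ass}
The sequence $\{z_k\}$ converges to a KKT pair $z^*$ satisfying LICQ and SSOSC. The second derivatives of $f$ and $h$ are Lipschitz continuous near $x^*$.
\end{assumption}

The first sentence is the hypothesis of~\cite[Theorem~2]{cdll}, and it implies $z^*\in Z$. The second is an addition, which Example~\ref{ex:smooth} shows cannot be dropped. Define the error and the residual of the full linearization by
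\[
e_k:=\|z_k-z^*\|,\qquad r_k:=(F^k+H^ks_k)_{\cI_k}.
\]
Then $r_k=0$ for the corrected system, while $r_k=H^k_{\cI_k\cB_k}(s_k)_{\cB_k}$ for the original one. We are thus viewing~\eqref{orig} as an inexact Newton equation in the sense of~\cite{des}.

\begin{proposition}\label{prop:err}
Under Assumption~\ref{ass}, with either system, $s_k$ exists for all large $k$ and
\begin{equation}\label{err}
\|z_k+s_k-z^*\|=O(e_k^2+\|r_k\|).
\end{equation}
\end{proposition}

\begin{proof}
If $F_i(z^*)>0$, then $x_i^*=\ell_i$ and $\omega_i(x^*)=1$. Both inequalities in~\eqref{Lk} are then strict in the limit, so $i\in\cL_k$ for large $k$. If $i\in\cL_k$ infinitely often, then $x_i^*-\ell_i\le\nu\omega_i(x^*)F_i(z^*)$, which by~\eqref{kkt} forces $x_i^*=\ell_i$. Upper bounds are symmetric. So, for large $k$,
\begin{equation}\label{ident}
F(z^*)_{\cI_k}=0,\qquad \cB_k\subseteq\cB^*,\qquad (z_k+s_k-z^*)_{\cB_k}=0,
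\end{equation}
where the last relation involves only the entries fixed by~\eqref{sB}.

For such $k$, the matrix $H(z^*)_{\cI_k\cI_k}$ is nonsingular. Indeed, let $v=(\xi,\lambda)$ satisfy $v_{\cB_k}=0$ and $(H(z^*)v)_{\cI_k}=0$. The last $p$ rows give $\nabla h(x^*)^T\xi=0$, so
\[
0=v^TH(z^*)v=\xi^T\nabla_{xx}^2L(z^*)\xi.
\]
By~\eqref{ident} and SSOSC, $\xi=0$. Then $\nabla h(x^*)\lambda$ vanishes outside $\cB_k$, and LICQ gives $\lambda=0$.

There are finitely many index sets and $H^k\to H(z^*)$. Hence, for large $k$, the matrices $H^k_{\cI_k\cI_k}$ have uniformly bounded inverses, and $s_k$ exists. By~\eqref{ident},
\begin{equation}\label{identity}
H^k_{\cI_k\cI_k}(z_k+s_k-z^*)_{\cI_k}=r_k+\bigl(F(z^*)-F^k-H^k(z^*-z_k)\bigr)_{\cI_k}.
\end{equation}
The last term is a Taylor remainder of size $O(e_k^2)$, and~\eqref{err} follows.
\end{proof}

It remains to show that the steps are taken. The proof of~\cite[Proposition~5]{cdll} iterates the Newton estimate, and so presupposes this. We use instead an induction of a kind familiar from hybrid Newton methods: one late acceptance forces the next.

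\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass} hold. Suppose that the corrected system is used, or that the original system is used and $\|r_k\|=O(e_k^2)$. Then there is a constant $C$ such that every large $k$ is a Newton iteration and satisfies
\[
\|z_{k+1}-z^*\|\le C\|z_k-z^*\|^2.
\]
\end{theorem}

\begin{proof}
By~\eqref{err}, there are $C$ and $k_0$ such that $\|z_k+s_k-z^*\|\le Ce_k^2$ and $4Ce_k\le\beta$ for $k\ge k_0$. In particular, $e_k/2\le\|s_k\|\le2e_k$. Some $k\ge k_0$ is a Newton iteration, since otherwise $\Delta_k$ would stay constant while $s_k\to0$. For any such $k$, nonexpansiveness of $\cP_Z$ gives $e_{k+1}\le Ce_k^2$, and hence
\[
\|s_{k+1}\|\le2Ce_k^2\le4Ce_k\|s_k\|\le\beta\Delta_k=\Delta_{k+1}.
\]
So $k+1$ is a Newton iteration too, and induction completes the proof.
\end{proof}

The argument of~\cite{cdll} rests on the estimate $\|z_k+s_k-z^*\|=O(e_k^2)$. Under Assumption~\ref{ass}, identity~\eqref{identity} shows that this estimate is equivalent to $\|r_k\|=O(e_k^2)$. Theorem~\ref{thm:rate} therefore covers every such run of the original method for which the estimate is true.

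The following supplement, not needed above, gives conditions for the original method that involve only the problem and the parameters. \emph{Strict complementarity} means that $F_i(z^*)\ne0$ for all $i\in\cB^*$.

\begin{proposition}\label{prop:orig}
Let Assumption~\ref{ass} and strict complementarity hold, and let $\tau_k=o(\beta^{k/2})$. Then the conclusion of Theorem~\ref{thm:rate} holds for the original system.
\end{proposition}

\begin{proof}
All indices $k$ below are large. By~\eqref{ident} and strict complementarity, $\cB_k=\cB^*$. Put $b_k:=\|(x_k-x^*)_{\cB^*}\|=\|(s_k)_{\cB^*}\|$. Then $\|r_k\|=O(b_k)$ and $b_k\le e_k$, so~\eqref{err} gives $\|s_k\|=O(e_k)$. As before, there are infinitely many Newton iterations, and so $\Delta_k\to0$.

At a Newton iteration, $b_{k+1}=0$ and $b_k\le\|s_k\|\le\Delta_k$. Hence~\eqref{err} gives $e_k\le\Delta_k+O(e_k^2+\Delta_k)$, that is, $e_k=O(\Delta_k)$. Using~\eqref{err} again,
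\[
\|s_{k+1}\|=O(e_{k+1})=O(\Delta_k^2+b_k).
\]
So there is $\gamma>0$ such that a Newton iteration with $b_k\le\gamma\Delta_k$ is followed by another one, with $b_{k+1}=0$. If this ever happens, then $r_k=0$ from the next index on, and Theorem~\ref{thm:rate} applies.

Suppose that it never happens. Then each Newton iteration $k$ follows a subproblem iteration, and so $\Delta_k\ge c\beta^{k/2}$ for some $c>0$. Along these $k$, \eqref{test} gives $y_k\to x^*$. For $i\le n$ outside $\cB^*$, the entry $(y_k)_i$ is thus strictly between its bounds, so $(g_k)_i=(x_k-y_k)_i\to0$. It follows that
\[
\nabla h(x_k)(\mu_k-\mu^*)=g_k-\nabla_xL(x_k,\mu^*)
\]
tends to zero outside $\cB^*$. By LICQ, $\mu_k\to\mu^*$, and so $g_k\to\nabla_xL(z^*)$. Strict complementarity now gives $(y_k)_{\cB^*}=x^*_{\cB^*}$. Hence $b_k\le\sqrt n\,\tau_{k-1}=o(\Delta_k)$, a contradiction.
\end{proof}

\section{Counterexamples}\label{sec:ex}

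Each example below uses the original system, satisfies every hypothesis of~\cite[Theorem~2]{cdll} with $z^*=0$, and violates its conclusion. We write $x=(a,b,c)$ and take $h(x)=c$, $-1\le c\le1$ and $\bar\mu_{\min}<0<\bar\mu_{\max}$. The objective depends only on $(a,b)$. The variable $c$ and the multiplier start at zero and stay there, so we display only the first two coordinates. LICQ holds because the bounds on $c$ are inactive.

\begin{example}[Linear convergence with every step accepted]\label{ex:deg}
For arbitrary parameters of the algorithm, let
\[
f=(a^2-2\beta ab+b^2)/\nu,\qquad (a,b)\in[0,1]^2.
\]
This form is positive definite, so SSOSC holds at the origin. At $(t,0)$ with $0<t\le1/2$, the gradient is $(2t/\nu)(1,-\beta)$, while $\omega_1\ge1/2$ and $\omega_2=1$. Thus $\cL_k=\{1\}$ and $\cU_k=\emptyset$. The step is $(-t,\beta t)$, which has length at most $2t$ and leads to $(0,\beta t)$. There the two variables exchange roles.

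Start from $(t_0,0)$ with $t_0=\min\{1,\Delta_0\}/2$. By induction, $\|s_k\|\le2\beta^kt_0\le\Delta_k$, every iteration is a Newton iteration, and
\[
e_k=\beta^kt_0\qquad\text{for all }k.
\]
No subproblem is ever solved, so the inner solver plays no role. From the same starting point, the corrected system reaches the solution in one step.
\end{example}

\begin{example}[Linear convergence under strict complementarity]\label{ex:sc}
Let $\nu=1$, $\Delta_0=1/4$, $\tau_k=\beta^{k/2}$ and
\[
f=a+(b-a)^2/2,\qquad (a,b)\in[0,1]\times[-1,1].
\]
SSOSC and strict complementarity hold at the origin. Put $t_j:=\beta^j/4$. We claim that
\[
x_{2j}=(t_j,t_j),\qquad x_{2j+1}=(0,t_j),\qquad \Delta_{2j}=t_j
\]
describes an admissible run. At all these points, $\cL_k=\{1\}$ and $\cU_k=\emptyset$. At $x_{2j}$ the gradient is $(1,0)$, and the step $(-t_j,0)$ is accepted. At $x_{2j+1}$ the gradient is $(1-t_j,t_j)$, and the step $(0,-t_j)$ is rejected because the threshold is now $\beta t_j$. The subproblem may then return $(t_{j+1},t_{j+1})$, for which the left side of~\eqref{test} is $t_{j+1}\le\tau_{2j+1}$. (The scheme does not require the inner solver to decrease its objective.) In this run, $e_{2j+1}=e_{2j}/\sqrt2$ for all $j$.
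\end{example}

Examples~\ref{ex:deg} and~\ref{ex:sc} show that, in Proposition~\ref{prop:orig}, strict complementarity cannot be omitted and $o(\beta^{k/2})$ cannot be relaxed to $O(\beta^{k/2})$.

\begin{example}[$C^2$ data are not enough]\label{ex:smooth}
Let $f=(a^2+b^2)/2+\frac25|a|^{5/2}$ on $[-1,1]^2$. Its Hessian at the origin is the identity. Near the origin $\cB_k$ is empty, so the two systems agree. For small $t>0$, the step maps $(t,0)$ to $(t^{3/2}/(2+3\sqrt t),0)$. If the initial $t$ is small enough, then $\|s_k\|\le e_k\le\beta^k\Delta_0$ by induction. All steps are accepted, and the order of convergence is exactly $3/2$.
\end{example}

\section{Conclusions}\label{sec:concl}

The global convergence theorem for P-D ALM follows from the signs built into the active-set estimate, a rearrangement of the stopping test, and Carath\'eodory's theorem. The quadratic rate theorem fails in its stated form. For locally Lipschitz second derivatives, it becomes true once~\eqref{orig} is replaced by~\eqref{corr}. This change keeps the coefficient matrix, costs one matrix-vector product, and preserves global convergence.

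\end{document}
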